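# Accelerating restarted GMRES of fixed restart length by choosing the numbers of pre-iterations

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider restarted GMRES($k$) for a real system $Ax=f$, each cycle being preceded by $m_j$ successive approximations with the matrix $T=I-\omega A$. Let $\|A\|\le1$, let the symmetric part of $A$ be at least $I/\kappa$, and let $\omega$ be a sufficiently small constant. For fixed $k$ and constant $m_j$, the worst case requires order $\kappa$ matrix-vector products. We show that, in exact arithmetic, an adaptive choice of the $m_j$ lowers this exponent. If $A$ is normal with spectrum in a sector $|\arg z|\le\varphi<\pi/2$, then $k=1$ halves every residual in $O(\kappa^{\gamma+\varepsilon})$ products, where $\gamma=\pi/(2\pi-2\varphi)$ is the worst-case exponent of full GMRES. For the same matrices, every fixed $k$ admits an exponent less than one. For a class of nonnormal matrices arising from convection-diffusion equations, $k=1$ attains the optimal exponent $1/2$ up to $\varepsilon$. This last result uses a short over-relaxed start and a genericity condition on the initial residual.

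*Keywords:* GMRES, restart, pre-iterations, rate of convergence, convection-diffusion equation

*MSC 2020:* 65F10, 65N22

## 1. INTRODUCTION

Restarting bounds the storage of GMRES [S-S 86], but it raises the worst-case number of steps from a fractional power of the condition number $\kappa$ to $\kappa$ itself. For nonsymmetric matrices this loss cannot in general be avoided by a short optimal recurrence [F-M 84].

Zítko [Zi 98] proposed to perform $m$ cheap successive approximations, called pre-iterations, before $k$ steps of GMRES. He estimated the error of one such cycle for $m\to\infty$. For the restarted process he observed experimentally that a short restart with many pre-iterations was fastest, and he advised adding pre-iterations when convergence is slow. This raises the question of how fast the restarted process can be made by choosing the numbers of pre-iterations.

Sidi and Shapira [Si-Sh 98] gave tight bounds for one cycle. The alternating Anderson methods [P-S-P 16], [H-L 25] are closely related, and the estimates in [H-L 25] are again products of one-cycle bounds. For fixed $k$, such estimates cannot lower the exponent of $\kappa$ (Theorem 2.3).

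For symmetric matrices it is known that the zigzag of exact line searches [A 59] can be disturbed with good practical effect; see [R-S 02], [C-K-R-S 26]. In particular, Gonzaga and Schneider [G-S 16] insert short steps in order to damp the large eigenvalues and so lengthen the next exact step. We use this idea. It is also classical that Richardson's method is accelerated when its parameters are prescribed with a suitable distribution [Y 53], [P-Z 11]. We know of no published bound of order $o(\kappa)$ for exact GMRES cycles of fixed length combined with one fixed damped Richardson iteration.

In this paper the pre-iterations are used to control the length of the next GMRES step. We perform just enough of them to raise that length to a threshold, and we let the threshold grow as a power of the sum of all previous lengths. The earlier, shorter steps remove the middle part of the spectrum from the residual so thoroughly that the later, longer steps cannot bring it back. The pre-iterations then act only on the upper part of the spectrum, where they are efficient.

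Section 2 contains the assumptions and two lower bounds. In Section 3 we estimate the polynomial produced by growing thresholds. In Section 4 we prove that, for normal matrices with spectrum in a sector, GMRES(1) with pre-iterations reaches the worst-case exponent of full GMRES up to any $\varepsilon>0$. In Section 5 we obtain, for the same matrices, an exponent less than one for every fixed restart length. Section 6 treats GMRES(1) for nonnormal matrices of convection-diffusion type, with a suitably prepared generic start. It covers the equation used in the experiments of [Zi 98].

We assume exact arithmetic throughout. The damping factor $\omega$ must be a small constant, and the rules for $m_j$ use a known value of $\kappa$.

## 2. AUXILIARY CONSIDERATIONS

Let $A\in\mathbb R^{n\times n}$. We write $Ax=f$ as $(I-T)x=b$ with $T=I-\omega A$ and $b=\omega f$, and we put $r=f-Ax$. A pre-iteration replaces $r$ by $Tr$. A GMRES($k$) step replaces $r$ by $Q(A)r$, where $Q$ minimizes $\|Q(A)r\|$ among polynomials of degree at most $k$ with $Q(0)=1$.

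**Algorithm 2.1.** For $j=1,2,\dots$ do

1) perform $m_j\ge0$ pre-iterations $x:=Tx+b$;
2) perform one GMRES($k$) step starting from $x$.

End of Algorithm 2.1.

We count products of $A$ with a vector. For fixed $k$, all the rules below use $O(1)$ stored vectors and $O(n)$ further operations per product.

Put
$$H=\tfrac12(A+A^T),\qquad S=\tfrac12(A-A^T),\qquad E(u)=(Au,u)=(Hu,u).$$
Let $0<\delta\le 1/2$ and $\kappa=1/\delta$. We work under one of the following assumptions.

**Assumption 1.** $A$ is normal, $0<\varphi<\pi/2$, and the spectrum of $A$ lies in
$$\Sigma=\{z:\ \operatorname{Re}z\ge\delta,\ |z|\le1,\ |\arg z|\le\varphi\}.$$

**Assumption 2.** $\|A\|\le1$, $H\ge\delta I$, and $\|Su\|^2\le\beta^2\delta E(u)$ for all $u$.

Under Assumption 2 the numerical range of $A$ lies in
$$\Omega=\{z:\ \operatorname{Re}z\ge\delta,\ |z|\le1,\ |\operatorname{Im}z|^2\le\beta^2\delta\operatorname{Re}z\}.$$

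Put $\Gamma=1+\tan\varphi$ or $\Gamma=1+\beta$, respectively. In both cases
$$|(Su,v)|\le(\Gamma-1)\sqrt{E(u)E(v)},\qquad |(Au,v)|\le\Gamma\sqrt{E(u)E(v)},\qquad \|Au\|^2\le\Gamma^2E(u).\tag{2.1}$$
We always take $\omega\le1/(2\Gamma^2)$. Then $\|T\|<1$, and on $\Sigma$ or $\Omega$ we have $|z|\le\Gamma\operatorname{Re}z$ and $|1-\omega z|\le e^{-\omega\operatorname{Re}z/2}$.

The letters $c,C$ denote positive constants independent of $\kappa$, $n$, $A$ and $f$. We put $L=\lceil\ln^2\kappa\rceil$. A quantity is *negligible* if it is $O(\delta^s)$ for every $s$; an example is $e^{-cL}$. In the proofs of upper bounds $\kappa$ is supposed large. For bounded $\kappa$ the choice $m_j=0$ suffices.

The *length* of a GMRES step is $\ell=-Q'(0)$, and its *gain* is
$$D(r)=\|r\|^2-\|Q(A)r\|^2=\|r-Q(A)r\|^2 .$$
For $k=1$ we have
$$Q(z)=1-\ell z,\qquad \ell=\ell(r)=\frac{E(r)}{\|Ar\|^2}\in[\Gamma^{-2},\kappa],\qquad D(r)=\ell(r)E(r).$$

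**Lemma 2.1.** *Let $k=1$ and let Assumption 1 or 2 hold.*

(a) $\ell(Tr)\le\ell(r)(1+\omega\Gamma)^2/(1-\omega)^2$.

(b) *Put $g=Ar$, $\ell=\ell(r)$, $r'=r-\ell g$ and $w=\ell E(g)/\|g\|^2$. If $w>1$, then*
$$\ell(r')\le\ell\,\frac{w-1+2s}{(w-1)^2},\qquad s=\frac{|(Sr,g)|}{\|g\|^2}\le\Gamma\sqrt w .$$
*In particular, there is $w_0=w_0(\Gamma)$ such that $\ell(r')\le\ell/2$ whenever $w\ge w_0$. Under Assumption 2 also $s\le\beta\sqrt{\delta\ell}$.*

*Proof.* Part (a) follows from $\|ATr\|\ge(1-\omega)\|Ar\|$ and $E(Tr)^{1/2}\le E(r)^{1/2}+\omega\|Ar\|\le(1+\omega\Gamma)E(r)^{1/2}$.

For (b) use $E(r)=\ell\|g\|^2$ and $Hr=g-Sr$. They give
$$E(r')=E(r)-2\ell(Hr,g)+\ell^2E(g)\le\ell\|g\|^2(w-1+2s).$$
Further $(Ar',g)=(1-w)\|g\|^2$, so $\|Ar'\|\ge(w-1)\|g\|$. The bounds for $s$ follow from (2.1) and Assumption 2. □

The next fact is due to Vecharynski and Langou [V-L 10].

**Lemma 2.2.** *If $A$ is normal and $r'$ results from $r$ by a GMRES($k$) step, then $D(r')\le D(r)$.*

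*Proof.* Let $r''=Q_1(A)r'$ result from the next step. Since $r'$ is orthogonal to $Ar,\dots,A^kr$,
$$\|r'\|^2=(r',Q_1(A)r)\le\|Q_1(A)^Tr'\|\,\|r\|=\|r''\|\,\|r\|\le\tfrac12(\|r''\|^2+\|r\|^2).\qquad\square$$

For normal $A$, let $\mu_r$ be the spectral measure of $r$, so that $\|P(A)r\|^2=\int|P|^2d\mu_r$. The *mass* of $r$ on a set is the $\mu_r$-measure of that set.

We record two lower bounds. Both follow by standard arguments; compare [G-G 94] and [B-G-T 05].

**Theorem 2.3.** *Fix $k$. For every $m\ge0$ there are a symmetric $A$ with spectrum in $[\delta,1]$ and an initial residual for which Algorithm 2.1 with $m_j\equiv m$ needs at least $c\kappa$ products to halve the residual. The constant $c$ depends only on $k$.*

*Proof.* If $(m+1)\delta$ exceeds a small constant, take $A=\delta I$. Otherwise take the eigenvalues $z_0=\delta$ and $z_i=i/(k(m+1))$, $i=1,\dots,k$. Define $Q$ of degree $k$ and the number $\eta$ by
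$$Q(z_i)(1-\omega z_i)^m=(-1)^i\eta,\qquad Q(0)=1 .$$
At zero, the Lagrange polynomials of these nodes have signs $(-1)^i$. Their moduli there are $1+O((m+1)\delta)$ for $i=0$ and $O((m+1)\delta)$ for $i\ge1$. Hence $\eta\ge1-C(m+1)\delta$.

Choose positive masses $\mu_i$ so that $\mu_i(1-\omega z_i)^{2m}z_iQ(z_i)$ is proportional to $1/\prod_{l\ne i}(z_i-z_l)$. This is possible because both sequences alternate in sign. Then $Q$ satisfies the normal equations for $T^mr$. Thus a cycle multiplies every mass by $\eta^2$, and the same happens in all later cycles. Each cycle costs at least $m+1$ products. □

Put
$$\gamma=\gamma(\varphi)=\frac{\pi}{2(\pi-\varphi)}\in(\tfrac12,1).$$

**Theorem 2.4.** *Let $\delta\le1/4$. For every $t$ there are $A$ satisfying Assumption 1 and $r\neq0$ such that $\|P(A)r\|\ge e^{-Ct\delta^\gamma}\|r\|$ for all real $P$ of degree at most $t$ with $P(0)=1$.*

*Proof.* The lens $|\arg((z-\delta)/(\frac12-z))|\le\varphi$ lies in $\Sigma$. With $v=(\delta-z)/(\frac12-z)$, the function $\Phi=(1+v^\gamma)/(1-v^\gamma)$ maps its exterior onto the exterior of the unit disc and fixes $\infty$. By the maximum principle, the maximum of $|P|$ on the lens is at least $|\Phi(0)|^{-t}\ge e^{-Ct\delta^\gamma}$.

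By the minimax theorem and Carathéodory's theorem, there is a finitely supported probability measure $\mu$ on the lens with $\min_P\int|P|^2d\mu=\min_P\max|P|^2$. We may take it symmetric under conjugation. It is then a spectral measure of a real normal matrix. □

Thus even full GMRES needs order $\kappa^\gamma$ products under Assumption 1. The same proof with $\varphi=0$ gives $\kappa^{1/2}$ for symmetric matrices, and hence under Assumption 2.

## 3. STEPS OF GROWING LENGTH

In this section $k=1$. Fix $\alpha\in(\gamma,1)$ and put $p=1/(1-\alpha)>2$. For given $\sigma_0,t_0>0$ define
$$t(\sigma)=t_0(\sigma/\sigma_0)^p .$$

**Algorithm 3.1.** Put $\sigma:=\sigma_0$. While $\sigma<\kappa L^2$ do

1) perform pre-iterations until $\ell(r)\ge t(\sigma)$;
2) perform a GMRES(1) step and add its length to $\sigma$.

End of Algorithm 3.1.

Given $\rho>0$, we call a cycle *regular* if its length lies in $[t(\sigma),(1+\rho)t(\sigma)]$. By Lemma 2.1(a), for sufficiently small $\omega$ a cycle is regular whenever $\ell(r)\le t(\sigma)$ at its beginning.

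**Lemma 3.1.** *For all sufficiently small $\rho>0$ there are $c>0$ and $C_1\ge1$ with the following property. Let $\sigma_{j+1}=\sigma_j+\ell_j$ for $0\le j<J$, where*
$$t(\sigma_j)\le\ell_j\le(1+\rho)t(\sigma_j),\qquad \ell_j\le\rho\sigma_j .$$
*Then for $|\arg z|\le\varphi$,*
$$\sum_{j<J}\ln|1-\ell_jz|\le C_1\sigma_0|z|-c\min\Big\{\sigma_J|z|,\ \frac{\sigma_J}{t(\sigma_J)}\Big\}.\tag{3.1}$$

*Proof.* For fixed $|z|$ the left side is largest when $\arg z=\varphi$. Put
$$F(u)=u^{-1}\ln|1-ue^{i\varphi}|,\qquad F_\rho(u)=\sup\{F(u'):\ (1+\rho)^{-p}u\le u'\le(1+\rho)u\}.$$
The function $F$ is bounded, tends to $-\cos\varphi$ at zero, is $O(u^{-1}\ln u)$ at infinity, and is negative exactly for $u<2\cos\varphi$. The formula
$$\int_0^\infty\ln(1+uv)\,u^{-1-\alpha}du=\frac{\pi v^\alpha}{\alpha\sin\pi\alpha},\qquad|\arg v|<\pi,$$
gives
$$\int_0^\infty F(u)u^{-\alpha}du=\frac{\pi\cos(\alpha(\pi-\varphi))}{\alpha\sin\pi\alpha}<0 ,$$
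because $\alpha>\gamma$. By dominated convergence, the same integral of $F_\rho$ is negative for small $\rho$. Since $F_\rho$ changes sign only once, from negative to positive,
$$\int_0^UF_\rho(u)u^{-\alpha}du\le-c\min\{U^{1-\alpha},1\}\qquad\text{for all }U>0 .\tag{3.2}$$

For $\sigma\in[\sigma_j,\sigma_{j+1}]$ the ratio $\ell_j/t(\sigma)$ lies in $[(1+\rho)^{-p},1+\rho]$. Therefore the left side of (3.1) is at most
$$|z|\int_{\sigma_0}^{\sigma_J}F_\rho(t(\sigma)|z|)\,d\sigma\le C_1\sigma_0|z|+|z|\int_0^{\sigma_J}F_\rho(t(\sigma)|z|)\,d\sigma .$$
Substitute $u=t(\sigma)|z|$ and put $U=t(\sigma_J)|z|$. The last term becomes $(1-\alpha)\sigma_J|z|U^{\alpha-1}$ times the integral in (3.2). It is thus at most $-c(\sigma_J/t(\sigma_J))\min\{U,U^\alpha\}$, which gives (3.1). □

Fix $\alpha'\in(\alpha,1)$ and put $N=\lceil\kappa^{\alpha'}\rceil$. We shall use Algorithm 3.1 with
$$cNK\le\sigma_0\le NK,\qquad t_0=C_0K^2,\tag{3.3}$$
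where $K\ge\Gamma^{-2}$ and $C_0$ is a constant. For $\sigma\le2\kappa L^2$ we then have
$$\frac{\sigma}{t(\sigma)}=\frac{\sigma_0^{\,p}}{t_0\,\sigma^{p-1}}\ge cN^pK^{p-2}(\kappa L^2)^{1-p}\ge c\kappa^{p(\alpha'-\alpha)}L^{2-2p}\ge L^4.\tag{3.4}$$
Hence regular cycles satisfy the condition $\ell_j\le\rho\sigma_j$ of Lemma 3.1. Their number is at most
$$C\int_{\sigma_0}^\infty\frac{d\sigma}{t(\sigma)}\le \frac{CN}{K}.\tag{3.5}$$

## 4. THE ESTIMATE FOR NORMAL MATRICES AND RESTART LENGTH ONE

**Theorem 4.1.** *Let $0<\varphi<\pi/2$ and $\varepsilon>0$, and let $\omega$ be sufficiently small in terms of $\varphi$ and $\varepsilon$. For every $A$ satisfying Assumption 1, every initial residual and every $\eta\le1/2$, the numbers $m_j$ can be chosen so that Algorithm 2.1 with $k=1$ reduces the residual by the factor $\eta$ in at most*
$$C\kappa^{\gamma+\varepsilon}\ln(1/\eta)$$
*products. The $m_j$ are determined during the computation from $\delta,\varphi,\varepsilon,\omega$ and inner products. The constant $C$ depends only on $\varphi,\varepsilon,\omega$.*

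*Proof.* Take $\gamma<\alpha<\alpha'<\min\{1,\gamma+\varepsilon\}$, and take $\rho<1$ as in Lemma 3.1. Normalize the current residual to norm one. We describe an *epoch*, which ends as soon as $\|r\|^2\le1/2$, and show that it costs $O(NL)$ products. Repeating epochs proves the theorem. Within an epoch $E(r)\ge\delta/2$.

*First stage.* Perform blocks of $N$ cycles without pre-iterations. For each block, let $\tau$ be the sum of its $N$ lengths, and let $K$ be the maximum of $\ell(r)$ over its $N+1$ residuals. Stop after the first block, other than block number one, for which
$$\tau\ge NK/16 .\tag{4.1}$$
We show that this happens within $O(L)$ blocks, unless the epoch ends earlier.

By Lemma 2.2 the gains are nonincreasing. From the second block on they are therefore at most $1/(2N)$, and so $K\le\kappa/N=o(N)$. The gains lie in $[c\delta,1]$ and the numbers $K$ lie in $[\Gamma^{-2},\kappa]$. Thus the gain can halve only $O(\ln\kappa)$ times, and $K$ can double only $O(\ln\kappa)$ times in a row. Consequently, among $O(L)$ blocks after the first there are two consecutive ones with maxima $K'$ and $K\le2K'$, and with all gains in some interval $[D_*/2,D_*]$.

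Put $y'=\cos\varphi/(2K')$. No step of these two blocks amplifies a component with $|z|\le y'$. At the residual of the earlier block which attains $K'$ we have $E(r)\le D_*/K'$. Hence throughout the later block
$$\int_{|z|\le y'}\operatorname{Re}z\,d\mu_r\le D_*/K' .$$
Since $1-|1-\ell z|^2\le2\ell\operatorname{Re}z$, the mass on $|z|\le y'$ decreases during that block by at most $2\tau D_*/K'$. At the beginning of that block, the mass on $|z|>y'$ is at most $CK'E(r)\le CK'D_*$. Summing the gains, we get
$$ND_*/2\le2\tau D_*/K'+CK'D_* .$$
As $K'=o(N)$, this gives $\tau\ge NK'/8\ge NK/16$. So (4.1) holds for the later block.

*Second stage.* Let $K,\tau$ belong to the block at which we stopped, and put $y=\cos\varphi/K$. For $z\in\Sigma$ with $|z|\le y$, the polynomial of this block has modulus at most $\exp(-\frac12\tau|z|\cos\varphi)$. Run Algorithm 3.1 with
$$\sigma_0=\frac{\tau\cos\varphi}{2C_1},\qquad t_0=C_0K^2,$$
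where $C_0$ is a large constant. Then (3.3) holds, and at the start $\ell(r)\le K\le t_0$.

We prove by induction that all cycles are regular. Suppose the cycles completed so far are regular and that $\ell(r)\le t:=t(\sigma)$ at the beginning of the current one. The current cycle is then regular, and it remains to bound $\ell$ after it.

Let $P$ be the product of all polynomials applied since the beginning of the last block of the first stage. By Lemma 3.1 and (3.4),
$$|P(z)|\le\exp(-c\min\{\sigma|z|,L^4\}),\qquad z\in\Sigma,\ |z|\le y.\tag{4.2}$$
So the mass on $L/\sigma\le|z|\le y$ is negligible. On the remaining small eigenvalues we use $|z|^2\le CL\operatorname{Re}z/\sigma$. At every moment before the GMRES step we obtain
$$\int_{|z|\le y}|z|^2d\mu_r\le CL\,E(r)/\sigma .\tag{4.3}$$

After $CKL$ pre-iterations the mass on $|z|>y$ would be negligible as well. Then (4.3) and (3.4) would give $\ell(r)\ge c\sigma/L>t$. Hence the cycle contains at most $CKL$ pre-iterations.

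At the GMRES step $\ell\le2t$, so $g=Ar$ satisfies $\|g\|^2\ge E(r)/(2t)$. By (4.3) and (3.4), at least half of the mass of $g$ lies on $|z|>y$. Therefore $E(g)\ge c\|g\|^2/K$, and
$$w\ge ct_0/K\ge cC_0K\ge w_0$$
if $C_0$ is large. Lemma 2.1(b) gives $\ell(r')\le\ell/2\le t$. Since $t(\sigma)$ increases, the induction is complete.

By (3.5) the second stage costs at most $C(N/K)KL=O(NL)$ products. If it ends before the epoch does, then $\sigma\delta\ge L^2$, and (4.2) shows that all the mass on $|z|\le y$ is negligible. A further $CKL=o(NL)$ pre-iterations end the epoch. □

By Theorem 2.4 the exponent $\gamma$ cannot be lowered by any Krylov method. A symmetric positive definite matrix satisfies Assumption 1 for every $\varphi$, so for it the bound is $O(\kappa^{1/2+\varepsilon}\ln(1/\eta))$.

## 5. AN ARBITRARY FIXED RESTART LENGTH

For $k>1$, Lemma 2.1(b) is not available, and we control the gain instead of the length. Assumption 1 holds in this section, and the constants may depend on $k$.

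**Lemma 5.1.** *Let $Q$ be the GMRES($k$) polynomial of $r$, let $Q(A)r\ne0$, and let $\ell=-Q'(0)$.*

(a) *We have $\ell\ge\cos\varphi$ and $|Q(z)|\le(1+C\ell|z|)^k$. There is $c_0\in(0,1)$ such that*
$$e^{-3\ell\operatorname{Re}z}\le|Q(z)|^2\le e^{-\ell\operatorname{Re}z}\qquad\text{for }z\in\Sigma,\ \ell|z|\le c_0 .$$

(b) $D(r)\ge c\int\min\{1,\ell|z|\}\,d\mu_r$.

(c) *If $\omega$ is sufficiently small, then $D(Tr)\le2D(r)$.*

*Proof.* (a) Let $\theta$ be a zero of $Q$ and put $Q_\theta=Q/(1-z/\theta)$. The orthogonality of $Q$ and $zQ_\theta$ with respect to $\mu_r$ gives
$$\frac1\theta=\frac{\int\bar z|Q_\theta|^2d\mu_r}{\int|z|^2|Q_\theta|^2d\mu_r}.$$
This is a convex combination of points $1/z$ with $z\in\Sigma$. Hence $|\arg\theta|\le\varphi$, $\operatorname{Re}(1/\theta)\ge\cos\varphi$ and $\sum1/|\theta|\le\ell/\cos\varphi$. The assertions follow, the last one from $\ln Q(z)=-\ell z+O(\ell^2|z|^2)$. This argument applies equally to any real factor $G$ of $Q$ with $G(0)=1$, with $\ell$ replaced by $-G'(0)$.

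(b) Order the zeros by increasing modulus, and let $M\ge64$ satisfy $k/\sqrt M\le c_0$. Let $i$ be the first index with $|\theta_{i+1}|>M|\theta_i|$, or the last index if there is none. Write $Q=Q_1G$, where $Q_1=\prod_{l\le i}(1-z/\theta_l)$; both factors are real. Put
$$R=\sqrt M\,|\theta_i|\le C/\ell,\qquad \widetilde Q=(1-z\cos\varphi/R)\,G .$$
Let $z\in\Sigma$. If $|z|\le R$, then $|G|\le1$ by (a), so $1-|\widetilde Q|^2\ge c\ell|z|$. If $|z|>R$, then $|Q_1|\ge|z|/(2|\theta_i|)$, so $|\widetilde Q|\le4|Q|/\sqrt M\le|Q|/2$. In this case
$$1-|\widetilde Q|^2\ge\tfrac12-\tfrac12|1-Q|^2 .$$
The optimality of $Q$ now yields
$$D(r)\ge\int(1-|\widetilde Q|^2)d\mu_r\ge c\int\min\{1,\ell|z|\}d\mu_r-\tfrac12D(r).$$

(c) Now let $Q$ and $\ell$ belong to $Tr$. We have $Q(A)Tr\neq0$, because $T$ is invertible. Put $V=1-Q$, so that
$$D(Tr)=\operatorname{Re}\int V\,d\mu_{Tr}=\int|V|^2d\mu_{Tr}.$$
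We have $|V|\le C\ell|z|$ when $\ell|z|\le1$, and $|V|\le(1+|V|^2)/2$ always. Hence (b) gives $\int|V|d\mu_{Tr}\le CD(Tr)$. Since $d\mu_r=(1+O(\omega))d\mu_{Tr}$,
$$D(r)\ge\int(2\operatorname{Re}V-|V|^2)d\mu_r\ge(1-C\omega)D(Tr).\qquad\square$$

Part (c) is trivial if $Q(A)r=0$, since then $D(r)=\|r\|^2$.

**Theorem 5.2.** *Let $k\ge1$ and $0<\varphi<\pi/2$, and let $\omega$ be sufficiently small in terms of $k$ and $\varphi$. There is $\nu=\nu(k,\varphi)>0$ with the following property. For every $A$ satisfying Assumption 1, every initial residual and every $\eta\le1/2$, the numbers $m_j$ can be chosen so that Algorithm 2.1 with restart length $k$ reduces the residual by the factor $\eta$ in at most*
$$C\kappa^{1-\nu/2}\ln(1/\eta)$$
*products. This count includes the trial steps used to determine the $m_j$.*

*Proof.* In this proof $p>2$ denotes a large constant, to be fixed later in terms of $k$ and $\varphi$. Put
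$$\nu=\frac1{5(p+3)},\qquad N=\lceil\kappa^{1-\nu}\rceil .$$
As before, we normalize $\|r\|=1$ and describe an epoch which ends as soon as $\|r\|^2\le1/2$.

*First stage.* Perform $2N$ cycles without pre-iterations. By Lemma 2.2, the last $N$ gains and the next one are at most $1/(2N)$. By Lemma 5.1(b), the last $N$ lengths are at most $K=C\kappa/N$, where we take $C\ge1$. Let $\sigma_0\ge cN$ be the sum of these $N$ lengths.

*Second stage.* Start with $\sigma=\sigma_0$. In each cycle perform pre-iterations until
$$D(r)\ge d(\sigma):=\frac{K^2}{N}\Big(\frac\sigma{\sigma_0}\Big)^p ,$$
computing $D(r)$ by a trial step. Then perform the GMRES($k$) step and add its length to $\sigma$.

By Lemmas 2.2 and 5.1(c), every gain lies in $[d(\sigma),2d(\sigma)]$. In particular the stage has at most $N/K^2+1$ cycles. It suffices to show that each of them contains $O(KL)$ pre-iterations. The epoch then costs $O(NL)$ products, which proves the theorem.

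Put $y=c_0/K$ and $y_1=\kappa^{-1/2}<y$. Let $P$ be the product of all polynomials applied after the first $N$ cycles of the epoch. We prove by induction that at the beginning of each cycle of the second stage
$$\sigma\le2\kappa,\qquad |P(z)|\le\exp(-\kappa^{1/4})\quad\text{for }z\in\Sigma,\ y_1<|z|\le y.\tag{5.1}$$
This is true for the first cycle, since $\sigma_0\le NK$ and hence, after replacing the constant $2$ by a larger one if necessary, $\sigma_0\le C_2\kappa$. To keep the constants explicit we therefore read the first inequality in (5.1) as $\sigma\le C_2\kappa$, where $C_2\ge2$ is such that $NK\le C_2\kappa$. The second inequality follows from Lemma 5.1(a).

Assume (5.1) up to the current cycle. Then $d(\sigma)=O(\kappa^{-4/5})$. By Lemma 5.1(b), all lengths up to and including the current one are $O(\kappa^{1/5})$. Hence
$$|P(z)|^2\le e^{-\sigma\operatorname{Re}z}\qquad\text{for }|z|\le y_1 .\tag{5.2}$$

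After $CKL$ pre-iterations, all the mass on $|z|>y_1$ would be negligible. Comparison with a GMRES(1) step would then give
$$D(r)\ge\frac{E(r)^2}{\|Ar\|^2}\ge\frac{cE(r)}{y_1}\ge c\kappa^{-1/2}>d(\sigma).$$
This proves the required bound for the number of pre-iterations.

Consider the input of a GMRES step of this stage. By Lemma 5.1(b) and (5.1),
$$\mu_r\{|z|>y_1\}\le CKd(\sigma)=o(1).\tag{5.3}$$
So the mass on $|z|\le y_1$ is at least $1/4$, and (5.2) gives $\sigma\le\kappa\ln4$. Thus $\sigma\le2\kappa$ after the step.

It remains to prove the second inequality in (5.1) for the next cycle. Let $\sigma_j$, $d_j$, $\ell_j$ refer to the $j$-th step of the stage. For its input $r$ put
$$E_j=\int_{|z|\le y_1}\operatorname{Re}z\,d\mu_r\ge\delta/4,\qquad \Lambda_j=d_j/E_j=O(\kappa^{1/5}).$$
The numbers $E_j$ are nonincreasing. Together with Lemma 5.1(b) this gives
$$\ell_j\le C_3\Lambda_j,\qquad \Lambda_i\ge\Lambda_j(\sigma_i/\sigma_j)^p\quad(i\ge j).\tag{5.4}$$

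We need also a lower bound for the lengths on average. Consider $J=\lceil C_4K\rceil$ consecutive steps beginning with the $j$-th. During them $\sigma$, $d$, $E$ and $\Lambda$ change only by factors $1+o(1)$. For $E$ this follows from Lemma 5.1(a), because $y_1J(\kappa^{1/5}+KL)=o(1)$.

A step of length $\ell_i$ decreases the mass on $|z|\le y_1$ by at most $3\ell_iE_j$. Pre-iterations never increase the mass on $|z|>y_1$. Summing the gains and using (5.3), we obtain
$$Jd_j\le3E_j\sum\ell_i+CKd_j .$$
For large $C_4$ it follows that
$$\sum\ell_i\ge J\Lambda_j/6 .\tag{5.5}$$
The constants $C_3$ and $C_4$ do not depend on $p$.

Now fix $z\in\Sigma$ with $y_1<|z|\le y$. Let $j$ be the first index with $C_3\Lambda_j|z|>c_0$. If there is no such index, then $|P(z)|^2\le e^{-\sigma\operatorname{Re}z}$ and we are done. Otherwise the steps before the $j$-th contribute at most $-\frac12\sigma_j|z|\cos\varphi$ to $\ln|P(z)|$. A step $i\ge j$ contributes at most
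$$k\ln(1+C\Lambda_i|z|)\le C(\Lambda_i|z|)^{1/2}.$$
Divide these steps into groups of $J$. By (5.4) and (5.5), a complete group starting at $i$ contributes at most
$$C|z|(\Lambda_i|z|)^{-1/2}\sum\ell\le C|z|(\sigma_i/\sigma_j)^{-p/2}\sum\ell ,$$
where $\sum\ell$ is the total length of the group. Comparison with an integral bounds the contribution of all complete groups by $C_5\sigma_j|z|/(p-2)$, with $C_5$ independent of $p$. The incomplete group contributes $O(J\ln\kappa)=O(\kappa^{1/5})$.

Choose $p$ so that $C_5/(p-2)\le\frac14\cos\varphi$. Then
$$\ln|P(z)|\le-cN\kappa^{-1/2}+O(\kappa^{1/5})\le-\kappa^{1/4}.$$
This completes the induction. □

## 6. CONVECTION-DIFFUSION MATRICES

We return to $k=1$ and suppose Assumption 2. Lemma 2.2 is no longer available, so the first stage has to be changed. In place of the spectral theorem we use the inequality of Crouzeix and Palencia [C-P 17]:
$$\|F(A)\|\le(1+\sqrt2)\max_\Omega|F|\tag{6.1}$$
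for every function $F$ holomorphic in a neighbourhood of the convex set $\Omega$.

Fix $a\in(0,1]$ and $q\ge1$. Normalize the initial residual $r_0$ to norm one.

**Assumption 3.** $A$ has an eigenvalue $\lambda$ with $|\lambda|\ge a$ and a corresponding unit left eigenvector $v_*$ with $|v_*^*r_0|\ge\delta^q$.

Put
$$K=\frac4a,\qquad \vartheta=\frac1{48K},\qquad y=\frac{2+2\vartheta}K,\qquad y_1=\frac{2+3\vartheta}K .$$
The next lemma replaces (4.3).

**Lemma 6.1.** *Let $r=P(A)r_0$ with $\|r\|\ge\delta^q$, and put $g=Ar$. Suppose that $|P|\le e^\kappa$ on $\Omega$ and that, for some $s\in[1,\kappa^2]$,*
$$|P(z)|\le\max\{e^{-s|z|},e^{-L}\}\qquad\text{for }z\in\Omega,\ |z|\le y_1 .\tag{6.2}$$
*Then the following hold for large $\kappa$.*

(a) *If $\ell(r)\le Cs/L^4$, then $E(g)\ge(2+\vartheta)\|g\|^2/K$.*

(b) *If $|P|\le e^{-L}$ on the rest of $\Omega$, then $\ell(r)\ge cs/L^3$.*

(c) *If $\|r\|\ge\kappa/2$, then $\ell(r)\le K$.*

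*Proof.* Put $\chi(z)=\exp(-(z/y)^L)$. At the points of $\Omega$ with $|z|\ge y/2$ we have $|\arg z|=O(\sqrt\delta)$. Hence $|\chi|\le e$ on $\Omega$, and $|\chi|\le\exp(-\kappa^2)$ on the part of $\Omega$ where $|z|\ge y_1$.

We also have $|\chi|\le e$ within a distance $c/L$ of $[0,1]$. Cauchy's formula on the boundary of this neighbourhood, together with $\|S\|\le\beta\sqrt\delta$, gives
$$\|\chi(A)-\chi(H)\|\le CL^2\sqrt\delta=o(1).$$
For $x\ge0$ and large $L$ we have $x+2y\chi(x)\ge(2+\frac32\vartheta)/K$. Applying this inequality to $H$, we see that
$$\|\chi(A)u\|=o(\|u\|)\quad\text{implies}\quad E(u)\ge(2+\vartheta)\|u\|^2/K .\tag{6.3}$$

By (6.1), $\|\chi(A)r\|\le C$. Under the hypothesis of (c), (6.3) therefore applies to $u=r$. It gives $\ell(r)\le\|r\|^2/E(r)\le K$.

Let $X=\chi$ in case (a) and $X=1$ in case (b). Then
$$|XP|\le C\max\{e^{-s|z|},e^{-L}\}\qquad\text{on all of }\Omega .$$
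Put $\xi=s/L$ and $\zeta(z)=\xi z/(1+\xi z)$. Since $E\ge0$, we have $\|\zeta(A)\|\le1$. The vector $v=(I+\xi A)^{-1}r$ satisfies, by (2.1),
$$E(v)+\xi\|Av\|^2=(Av,r)\le E(v)+\Gamma^2E(r)/4 ,$$
so $\|Av\|^2\le CE(r)/\xi$.

The identity $z=\sum_{i<L}\zeta^i\,z/(1+\xi z)+z\zeta^L$ gives
$$X(A)g=X(A)\sum_{i<L}\zeta(A)^iAv+(z\zeta^LXP)(A)r_0 .$$
On $\Omega$ we have $|\zeta|\le\min\{1,\xi|z|\}$ and $(\xi|z|)^Le^{-s|z|}\le e^{-L}$. By (6.1) the last term is therefore negligible. As $E(r)\ge\delta^{2q+1}$, we conclude that
$$\|X(A)g\|^2\le CL^3E(r)/s=CL^3\ell(r)\|g\|^2/s .$$
With $X=1$ this is (b). With $X=\chi$ it gives (a) by (6.3). □

**Theorem 6.2.** *Fix $\beta,a,q$ and $\varepsilon>0$, and let $\omega$ be sufficiently small in terms of $\beta,a,\varepsilon$. Let Assumptions 2 and 3 hold. Start with $L^4$ over-relaxed steps $x:=x+Kr$, and continue with Algorithm 2.1 with $k=1$. The numbers $m_j$ can be chosen during the computation so that $\|r\|\le\delta^q\|r_0\|$ after at most $C\kappa^{1/2+\varepsilon}$ products in total. The constant $C$ depends only on $\beta,a,q,\varepsilon,\omega$.*

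*Proof.* We may suppose $\varepsilon\le1/4$. Choose $\varphi>0$ and $\alpha,\alpha'$ with $\gamma(\varphi)<\alpha<\alpha'<\frac12+\varepsilon$. Let $N=\lceil\kappa^{\alpha'}\rceil$ and take $\rho\le\vartheta/2$ as in Lemma 3.1. We stop as soon as $\|r\|\le\delta^q$.

Write $r=P(A)r_0$. Let $M$ be the number of pre-iterations performed so far, and let $j$ be the number of all other steps. We shall have $j=O(N)$, with all lengths at most $\kappa$. Hence $|P|\le e^\kappa$ on $\Omega$. Moreover, for a suitable $M_*=O(NL)$,
$$M\ge M_*\quad\text{implies}\quad|P(z)|\le e^{-L}\ \text{ for }z\in\Omega,\ |z|\ge y_1 .\tag{6.4}$$

*A bound for the first stage.* Suppose that $j\ge L^4$ and that all lengths so far lie in $[K,(1+\rho)K]$. Each of the $j$ steps multiplies $|v_*^*r|$ by at least $Ka-1=3$. Each pre-iteration multiplies it by at least $e^{-2\omega}$. Therefore $\|r\|\le\kappa$ implies $3^je^{-2\omega M}\delta^q\le\kappa$, and so
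$$\omega M\ge j/2 .\tag{6.5}$$

Let $z\in\Omega$ with $|z|\le y_1$, and put $x=\operatorname{Re}z$. For the lengths in question,
$$\ell|z|^2/x\le\ell(x+\beta^2\delta)\le2+6\vartheta .$$
Hence $|1-\ell z|\le e^{3\vartheta\ell x}\le e^{x/8}$. Under (6.5) the pre-iterations contribute a factor at most $e^{-jx/4}$. Thus (6.5) implies
$$|P(z)|\le\exp\big(-j|z|/(8\Gamma)\big),\qquad z\in\Omega,\ |z|\le y_1 ,\tag{6.6}$$
which is (6.2) with $s=j/(8\Gamma)$.

*First stage.* After the over-relaxed steps $\|r\|\ge3^{L^4}\delta^q>\kappa$. Perform pre-iterations until $\|r\|\le\kappa$. By (6.1), (6.4) and (6.6), this happens with $M=O(NL)$. At that moment $\|r\|\ge\kappa/2$, so $\ell(r)\le K$ by Lemma 6.1(c). From then on $\|r\|$ does not increase.

Now repeat the following cycle until $j=N$: perform pre-iterations until $\ell(r)\ge K$, and then a GMRES(1) step.

If $\ell(r)\le K$ at the beginning of such a cycle, its length $\ell$ lies in $[K,(1+\rho)K]$. By (6.6) and Lemma 6.1(a), we have $w\ge2+\vartheta$ at the GMRES step. Lemma 2.1(b) then gives
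$$\ell(r')\le\frac{(1+\rho)K}{1+\vartheta}\,(1+o(1))\le K .$$
By induction, all lengths of the stage lie in $[K,(1+\rho)K]$.

*Second stage.* Run Algorithm 3.1 with $\sigma_0=N/(8\Gamma C_1)$ and $t_0=C_0K^2$, where $C_0$ is large. Then (3.3) holds. Suppose that the completed cycles are regular. We claim that (6.2) holds with $s=c\sigma$.

For $|\arg z|\le\varphi$ this follows from (6.6) with $j=N$, Lemma 3.1 and (3.4). The other points of $\Omega$ satisfy $|z|\le C\delta$. By (3.4), all lengths obey $\ell\delta=O(L^{-2})$. At these points every step of the stage therefore has modulus at most $e^{-c\ell|z|}$, which proves the claim.

If $\ell(r)\le t(\sigma)$ at the beginning of the current cycle, then that cycle is regular. Its length is at most $2\sigma/L^4$, so Lemma 6.1(a) gives $w\ge2t_0/K\ge w_0$. Hence $\ell(r')\le t(\sigma)$ by Lemma 2.1(b). By induction all cycles are regular, and by (3.5) there are $O(N)$ of them.

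*The number of pre-iterations.* Once $M\ge M_*$, (6.4) and Lemma 6.1(b) show that $\ell(r)$ exceeds the current threshold in either stage, so no further pre-iteration is made. Thus $M=O(NL)$ throughout.

At the end of the second stage $\sigma\delta\ge L^2$, so $|P|\le e^{-L}$ for $|z|\le y_1$. After $M_*$ final pre-iterations the same bound holds on all of $\Omega$. By (6.1) we then have $\|r\|\le\delta^q$. The total cost is $O(NL)$. □

Let us apply the theorem to the equation considered in [Zi 98],
$$-\Delta u+2s^2u_s+2s^2u_t=f\quad\text{on }(0,1)^2,$$
with homogeneous Dirichlet conditions. We use central differences on a uniform grid with a small step $h$ and multiply the equations by $h^2/9$. Then $\|A\|\le1$ and the diagonal of $A$ is $\frac49I$, so $T$ is a damped Jacobi matrix.

Let $\Delta_h\ge16h^2I$ be the five-point matrix with diagonal entries 4. We have $\|9H-\Delta_h\|\le2h^2$, and therefore $9H\ge\frac78\Delta_h$. The skew part is a first-order difference operator, and it satisfies $\|Su\|\le Ch(\Delta_hu,u)^{1/2}$. Hence Assumption 2 holds with $\delta=h^2$ and with $\beta$ independent of $h$.

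The trace shows that $A$ has an eigenvalue with $|\lambda|\ge4/9$. To secure the rest of Assumption 3, add to any initial guess with residual $r$ the vector $\|r\|u$, where $u$ is uniformly distributed on the unit sphere. The residual norm at most doubles, and Assumption 3 fails with probability $O(\delta^q\sqrt n)=O(h^{2q-1})$.

With this probability of failure, damped Jacobi sweeps and GMRES(1) steps reduce the residual by the factor $2h^{2q}$ in $O(h^{-1-\varepsilon})$ products, for every $\varepsilon>0$ and a correspondingly small $\omega$. The estimates for single cycles give order $h^{-2}$ when the restart length is fixed.

**Remark.** The proofs rely on spectral components that become far smaller than any fixed rounding unit. We make no claim about floating-point arithmetic, and no numerical experiments are reported. We do not know whether the exponent $\gamma$ can be reached when every cycle has a prescribed length $k>1$, or whether it can be reached for all nonnormal matrices with numerical range in $\Sigma$.
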